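\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{rr}{Reduction Rule}
\newcommand{\Difr}{\textsc{Difr}}
\newcommand{\pD}{$p$-\textsc{Difr}}
\title{Eliminating Illusion in Grid Networks:\\ A Classification by Degrees, Acyclicity and Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of red and blue agents, an agent is under $p$-illusion if less than a $p$ fraction of its out-neighbors is blue. The task is to remove all illusions with the fewest recolorings. Jana and Roy proved that this is NP-complete on oriented grids for $p=1/2$. We classify the problem on oriented rectangular grids for every fixed rational $p\in(0,1]$ and all bounds on the out-degree and the in-degree, both with and without directed cycles. Each case is polynomial or NP-complete. Under the Exponential Time Hypothesis, the best running time of each NP-complete case on $N$ vertices is $2^{\Theta(N^{1/2})}$, $2^{\Theta(N^{1/3})}$ or $2^{\Theta(N^{1/4})}$, and we determine which. We also answer two questions of Jana and Roy. On undirected rectangular grids the problem is NP-complete for $0<p\le 3/4$, which includes majority illusion. On directed graphs of maximum degree $\Delta\ge3$ it is NP-complete for $0<p\le1-1/\Delta$. In both settings it is polynomial for larger $p$.
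\end{abstract}

\section{Introduction}

People judge how common an opinion is by looking at those they follow. Lerman et al.~\cite{LYW} showed that this can make a minority opinion appear dominant, and called the effect \emph{majority illusion}. One remedy is to persuade a few agents to change their opinion. Fioravantes et al.~\cite{FLL} studied the cost of this remedy in undirected networks, and Jana and Roy~\cite{JR} studied it in directed networks with an arbitrary threshold.

In the model of \cite{JR}, every vertex of a directed graph is blue or red and \emph{sees} its out-neighbors. It is under \emph{$p$-illusion} if less than a $p$ fraction of the vertices it sees are blue. Each fixed rational $p\in(0,1]$ gives the following problem.

\begin{tcolorbox}[colback=gray!10!white,colframe=black,boxrule=0.4pt]
\textsc{Directed $p$-Illusion-Free Recoloring} (\pD):\\
\textbf{Input:} A directed graph $G$ with red and blue vertices, and an integer $k$.\\
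\textbf{Question:} Can at most $k$ vertices be recolored so that no vertex is under $p$-illusion?
\end{tcolorbox}

The case $p=1/2$ with a strict blue majority is called \Difr. The main hardness theorem of Jana and Roy \cite[Theorem~1]{JR} says that \Difr{} is NP-complete on grids with arbitrarily oriented edges. They contrast it with a polynomial algorithm for \emph{outward grids}, in which all arcs point right or down. These results leave open which orientations and thresholds cause the hardness, and how much time the hard cases need.

\subsection{Our Contribution.}

We answer both questions for all classes of grids defined by degree bounds and acyclicity.

\textbf{Graph Classes.} A \emph{grid} is always a complete $m\times n$ rectangular grid, and $N=mn$. An \emph{$(a,b)$-grid} gives every edge one direction, so that all out-degrees are at most $a$ and all in-degrees are at most $b$. Only $a,b\in\{2,3,4\}$ are of interest, since a bound of $1$ allows only paths and the $4$-cycle. An \emph{undirected grid} has both arcs on every edge.

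\textbf{Values of $p$.} The complexity changes only at $1/2$, $2/3$ and $3/4$.

\textbf{Running Time.} We say that a problem \emph{has exponent $\gamma$} if it is NP-complete, is solvable in time $2^{O(N^\gamma)}$, and is not solvable in time $2^{o(N^\gamma)}$ unless the Exponential Time Hypothesis (ETH) fails.

\begin{theorem}\label{thm:main}
Fix a rational $p\in(0,1]$ and $a,b\in\{2,3,4\}$. If $b=2$ or $p>3/4$, then \pD{} is polynomial on $(a,b)$-grids. The other cases are as follows, where $\mathrm P$ means polynomial time and a number is the exponent.
\[
\begin{array}{c|ccc|ccc}
&\multicolumn{3}{c|}{\text{all $(a,b)$-grids}}&\multicolumn{3}{c}{\text{acyclic $(a,b)$-grids}}\\
(a,b)\ \backslash\ p&(0,\frac12]&(\frac12,\frac23]&(\frac23,\frac34]&(0,\frac12]&(\frac12,\frac23]&(\frac23,\frac34]\\[2pt]\hline
(2,3)&1/3&\mathrm P&\mathrm P&\mathrm P&\mathrm P&\mathrm P\\
(2,4)&1/3&\mathrm P&\mathrm P&1/4&\mathrm P&\mathrm P\\
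(3,3),(3,4)&1/2&1/2&\mathrm P&1/2&1/2&\mathrm P\\
(4,3)&1/2&1/2&1/2&1/2&1/2&\mathrm P\\
(4,4)&1/2&1/2&1/2&1/2&1/2&1/2
\end{array}
\]
All hardness results hold even if blue is the strict majority and every vertex lacks at most one blue out-neighbor.
\end{theorem}

The theorem of Jana and Roy is the NP-completeness of the case $p=1/2$ on all $(4,4)$-grids. Our proof does not use it. For $0<p\le2/3$ we prove hardness even when \emph{every vertical arc points down}. So half of the condition that defines outward grids is not enough for a polynomial algorithm, unless $\mathrm P=\mathrm{NP}$.

Jana and Roy obtain hardness of the undirected problem on subgraphs of grids, and leave the case of grids open. We settle it for every threshold.

\begin{theorem}\label{thm:undir}
Fix a rational $p\in(0,1]$. On undirected grids, \pD{} has exponent $1/2$ if $p\le3/4$, even with a strict blue majority, and is polynomial otherwise.
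\end{theorem}

Their question about graphs of maximum degree $\Delta>3$ has a short answer, given in Proposition~\ref{prop:deg}.

\subsection{Related Works.}

Apart from \cite{JR}, the closest work is that of Fioravantes et al.~\cite{FLL}. They prove NP-hardness of the undirected majority problem on planar bipartite graphs of maximum degree five. They also relate it to total vector domination, for which subexponential parameterized algorithms on planar graphs are known \cite{IOU}. Our use of a \emph{controller}, a blue vertex that forces one of two red vertices to be recolored, comes from \cite{FLL,JR}. Other papers remove illusions by editing edges \cite{GKL,DDN} or deleting vertices \cite{FM}, or ask whether an illusion can occur at all \cite{GKL,SS}.

On undirected grids, the range $1/2<p\le3/4$ is essentially the packing of $2\times2$ squares, and the range $p\le1/4$ is essentially the piercing of such squares. NP-hardness of problems of this kind is classical \cite{FPT}; see also \cite{AS}. The main new case in Theorem~\ref{thm:undir} is the middle range, which contains $p=1/2$.

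Several of our tools are borrowed. Drawing a graph on a grid and removing its crossings is a standard source of ETH lower bounds; see de Berg et al.~\cite{BBK}. The count in Observation~\ref{obs:count} is the perimeter argument of bootstrap percolation \cite{Bol}. Lemma~\ref{lem:disc} represents vertex covers by walks in a dual graph, as Conforti et al.~\cite{CFH} do for stable sets. It belongs to a line of work on embedded graphs with restricted odd cycles \cite{CGK,FKM}. We include a proof of that lemma but do not claim it as a contribution.

\section{Preliminaries}

\textbf{Notation.} We write $[s]=\{1,\dots,s\}$, $d^+(v)$ for the out-degree of $v$, and $\tau(K)$ for the size of a minimum vertex cover of $K$. A grid is a rectangle in $\mathbb Z^2$ with lower left corner $(0,0)$. A vertex $(x,y)$ is \emph{even} or \emph{odd} according to the parity of $x+y$. A vertex of out-degree two is a \emph{bend} if its two outgoing arcs are perpendicular. Otherwise it is a horizontal or a vertical \emph{saddle}.

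The \emph{tolerance} of $v$ is $\theta(v)=\lfloor(1-p)d^+(v)\rfloor$. Thus $v$ is under $p$-illusion exactly when it sees more than $\theta(v)$ red vertices. Turning a blue vertex red never helps, so a \emph{solution} is a set of red vertices whose recoloring removes all illusions. The problem is clearly in NP.

We use that $\tau$ can be computed in time $2^{O(w)}N^{O(1)}$ on $N$-vertex graphs of treewidth $w$ \cite[Chapter~7]{CFK}.

\subsection{Structural Properties.}

\begin{rr}\label{rr}
Recolor every red vertex that is seen by a vertex of tolerance zero, and decrease $k$ accordingly.
\end{rr}

These recolorings are forced. After applying the rule, call a red vertex \emph{active} if it has an in-neighbor. The \emph{conflict graph} $H$ has the active vertices as its vertices, and two of them are adjacent if they have a common in-neighbor.

\begin{observation}\label{obs:conflict}
If all tolerances are at most one, then the optimum after Reduction Rule~\ref{rr} is $\tau(H)$. This applies to every oriented grid of out-degree at most two, and then $H$ is planar.
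\end{observation}
\begin{proof}
A vertex of tolerance one is satisfied exactly when no two of its out-neighbors stay red. In a grid, $H$ is the disjoint union of a graph on even vertices and a graph on odd vertices. With out-degree at most two, each of them can be drawn without crossings by routing every edge through a common in-neighbor of its ends.
\end{proof}

For a set $C$ of grid vertices, let $\delta(C)=\sum_{v\in C}(2-d^+(v))$. A \emph{horizontal segment} of $C$ is a maximal run of consecutive vertices of $C$ in a row. Vertical segments are defined likewise. We call $C$ \emph{closed} if no arc leaves it.

\begin{observation}\label{obs:count}
In an oriented grid, $\delta(C)$ is at most the number of horizontal segments of $C$ plus the number of its vertical segments. Equality holds if $C$ is closed. In particular, $\delta(V(G))=m+n$.
\end{observation}
\begin{proof}
If $C$ spans $e$ edges, it has $2|C|-e$ segments in total. Its out-degrees sum to at least $e$, with equality if $C$ is closed.
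\end{proof}

All our reductions share one correctness proof. Let $K$ be a graph whose vertices are red vertices of an instance. The red vertices outside $K$ are called \emph{pads}. The instance \emph{encodes} $K$ if it has the following properties.
\begin{enumerate}[label=(P\arabic*),noitemsep]
\item Every vertex $v$ under illusion sees exactly $\theta(v)+1$ red vertices, including both ends of some edge of $K$.
\item Every edge of $K$ has a designated \emph{controller}. This is a vertex under illusion that sees the two ends of the edge and no other vertex of $K$.
\item For every pad, the edges whose controllers see it have a common end.
\end{enumerate}

\begin{lemma}\label{lem:encode}
If an instance encodes $K$, then its smallest solution has size $\tau(K)$.
\end{lemma}
\begin{proof}
\emph{Forward Direction.} By (P1), every vertex cover of $K$ is a solution.

\emph{Backward Direction.} Take a solution. Discard the pads that no controller sees, and replace each other pad by the common end given by (P3). Every controller still sees a vertex of the resulting set. By (P2), this set covers $K$.
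\end{proof}

\section{Hardness Reductions}

We start from a form of \textsc{Vertex Cover} that is already laid out in the plane. The \emph{wall of order $s$} has vertex set $[s]^2$. It contains all edges $(i,j)(i,j+1)$, and the edges $(i,j)(i+1,j)$ with $i+j$ even. A \emph{marked wall} is a subgraph $W$ of it without isolated vertices, together with a map $\pi\colon E(W)\to\{0,1\}$. A \emph{realization} is a subdivision of $W$ in which every edge $e$ becomes a path of length congruent to $\pi(e)$ modulo $2$.

\begin{lemma}\label{lem:wall}
Given a graph $\Gamma$ with $\ell$ vertices and edges in total, one can compute in polynomial time a marked wall of order $O(\ell)$ and a number $\kappa$ such that every realization $K$ satisfies $\tau(K)=\tau(\Gamma)+|V(K)|/2+\kappa$.
\end{lemma}
\begin{proof}
We use three standard operations.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Replacing a vertex by a three-vertex path, and distributing its edges between the two ends, raises $\tau$ by one.
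\item Subdividing an edge twice raises $\tau$ by one \cite{Pol}.
\item There is a fixed plane gadget with four outlets whose substitution for a crossing of two edges raises $\tau$ by a fixed constant \cite{GJS}.
\end{enumerate}
Discard isolated vertices, and use (i) to reach maximum degree three with $O(\ell)$ vertices. Place these on a horizontal line. Give each vertex three columns and each edge its own row. This yields an orthogonal drawing with crossings in an $O(\ell)\times O(\ell)$ grid. Remove the crossings by (iii), and apply (i) inside the gadgets, respecting the cyclic order of edges, until the maximum degree is three again. We obtain a plane graph $\Gamma'$ for which $\tau(\Gamma')-\tau(\Gamma)$ is known.

The unit cell around each grid point contains one of finitely many drawings. Each has maximum degree three and meets the cell boundary only at midpoints of sides. For a large even constant $c$, each of them can be redrawn as a subdivision in a $c\times c$ piece of wall, with one fixed exit on each side and opposite exits aligned. Gluing the pieces gives a subdivision $W$ of $\Gamma'$ in a wall of order $O(\ell)$.

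On the path that represents an edge of $\Gamma'$, mark one edge with $1$ and the others with $0$. Every realization $K$ then arises from $\Gamma'$ by repeating (ii). Hence $\tau(K)=\tau(\Gamma')+(|V(K)|-|V(\Gamma')|)/2$.
\end{proof}

Call a class of grids \emph{$\gamma$-hard} for $p$ if, from any marked wall of order $s$, one can construct in polynomial time a realization $K$ and an instance in the class that encodes $K$ and has $N=O(s^{1/\gamma})$ vertices. \textsc{Vertex Cover} is NP-hard, and under ETH it has no $2^{o(\ell)}$ algorithm \cite{IPZ}. By Lemmas~\ref{lem:encode} and~\ref{lem:wall}, \pD{} on a $\gamma$-hard class is NP-complete, and under ETH it has no $2^{o(N^\gamma)}$ algorithm.

In every grid construction below, all red vertices are even and $(0,0)$ is blue. So blue is the strict majority. By (P1), no vertex lacks more than one blue out-neighbor.

\subsection{Undirected Grids}\label{sec:undir}

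\begin{proposition}\label{prop:undir}
Undirected grids are $1/2$-hard for $0<p\le3/4$.
\end{proposition}
\begin{proof}
We use the grid $[0,12s+12]^2$ and place the wall vertex $(i,j)$ at $(12i,12j)$. Only interior vertices will see red vertices, and their tolerance is $\theta=\lfloor4(1-p)\rfloor\in\{1,2,3\}$.

\textbf{The links.} Each edge $e$ of $W$ is replaced by a \emph{link}. We describe a link from $(0,0)$ to $(12,0)$. Vertical links are obtained by exchanging the coordinates. Let $A=\{(0,0),(2,0),\dots,(12,0)\}$.

If $\pi(e)=0$, the path of $K$ runs through $A$. Its six edges have the controllers $(1,0),(3,0),\dots,(11,0)$. If $\pi(e)=1$, the path is
\[
(0,0),\ (2,0),\ (4,0),\ z,\ (7,1),\ (9,1),\ (10,0),\ (12,0),
\]
where $z=(6,0)$ if $\theta=2$ and $z=(5,1)$ otherwise. The controllers of its seven edges are, in order,
\[
(1,0),\ (3,0),\ (5,0),\ (6,1),\ (8,1),\ (9,0),\ (11,0).
\]
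Thus $K$ is a realization. The table lists the red vertices of a link; see also Figure~\ref{fig:link}. All other vertices are blue.
\begin{center}\small
\begin{tabular}{ccll}
\toprule
$\theta$&$\pi(e)$&red vertices&further illusions\\\midrule
1&0&the path&none\\
1&1&the path&$(4,1),(10,1)$\\
2&0&$A$ and $(1,1),(3,-1),(5,1),(7,-1),(9,1),(11,-1)$&none\\
2&1&the previous row, with $(7,1)$ in place of $(7,-1)$&$(7,0)$\\
3&0&$A$ and $(x,\pm1)$ for $x=1,3,\dots,11$&none\\
3&1&the previous row, with $(6,2),(8,2)$ in place of $(7,-1)$&none\\\bottomrule
\end{tabular}
\end{center}

\begin{figure}[ht]
\[
\begin{array}{r|*{13}{c}}
&0&1&2&3&4&5&6&7&8&9&10&11&12\\\hline
1&\cdot&\circ&\cdot&\cdot&\cdot&\circ&c&\bullet&c&\bullet&\cdot&\cdot&\cdot\\
0&\bullet&c&\bullet&c&\bullet&c&\bullet&\cdot&\circ&c&\bullet&c&\bullet\\
-1&\cdot&\cdot&\cdot&\circ&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\cdot&\circ&\cdot
\end{array}
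\]
\caption{The link for majority illusion ($\theta=2$) and $\pi(e)=1$. Vertices of $K$ are $\bullet$, pads are $\circ$, and controllers are $c$.}\label{fig:link}
\end{figure}

\textbf{Properties of one link.} Counting red neighbors shows that the vertices under illusion are the controllers and the vertices in the last column of the table. Each sees exactly $\theta+1$ red vertices. Exactly two of these lie on the path, and they are consecutive on it. A pad is seen by two controllers only if $\pi(e)=1$. These pads are $(5,1),(8,0)$ for $\theta=2$, and $(6,0),(8,0)$ for $\theta=3$. In each case the two controllers belong to consecutive edges.

\textbf{Properties at a wall vertex.} A vertex can see red vertices of two links only if its offset from a common end is one of $(\pm1,0)$, $(0,\pm1)$, $(\pm2,\pm1)$, $(\pm1,\pm2)$. The four offsets $(\pm2,\pm2)$ are always blue. For $\theta=1$, so are the four offsets $(\pm1,\pm1)$. For $\theta=2$, so are $\pm(1,-1)$, $\pm(3,1)$ and $\pm(1,3)$.

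It follows that a neighbor of the wall vertex sees exactly $\theta+1$ red vertices if the link in its direction is present, and at most $\theta$ otherwise. The other eight vertices see at most $\theta$ red vertices if $\theta\ge2$, and see at most one link if $\theta=1$. So no new illusion arises, and (P1) and (P2) hold. The only pads shared by links have offsets $(\pm1,\pm1)$. The controllers that see them belong to edges at the wall vertex, which gives (P3).
\end{proof}

\subsection{Grids of Out-Degree Four}

\begin{proposition}\label{prop:four}
For $2/3<p\le3/4$, acyclic $(4,4)$-grids are $1/2$-hard, and so are $(4,3)$-grids.
\end{proposition}
\begin{proof}
A vertex of out-degree four has tolerance one. Take the coloring of Section~\ref{sec:undir} for $\theta=1$. For the first claim, direct every edge from its odd end to its even end. This orientation is acyclic, and every vertex sees the same red vertices as before.

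For the second claim, let $P$ consist of the red vertices and the controllers. Make every controller a source. Direct all other edges at a red vertex away from it. Now only controllers see red vertices, so the instance encodes $K$. Every red vertex has in-degree at most three.

Every vertex outside $P$ lies on a unit square that avoids $P$, as one reads off from the two shapes of link. So every component of the grid minus $P$ contains a cycle. In each component, orient one cycle cyclically, orient a spanning forest toward it, and orient the remaining edges arbitrarily. Every vertex outside $P$ gets an outgoing arc, and hence has in-degree at most three.
\end{proof}

\subsection{Downward Grids}

An oriented grid is \emph{downward} if all its vertical arcs point down. Such a grid is an acyclic $(3,3)$-grid.

\begin{proposition}\label{prop:down}
Downward grids are $1/2$-hard for $0<p\le2/3$.
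\end{proposition}
\begin{proof}
Direct the vertical edges down, and the horizontal edges from their odd end to their even end. Let $T$ be the triangular lattice on the even points, with steps $\pm(2,0)$, $\pm(1,1)$, $\pm(1,-1)$. Every interior odd vertex sees a triangle of $T$, and every edge of $T$ lies in exactly one such triangle.

\textbf{Embedding of $K$.} Place the wall vertex $(i,j)$ at $(18i+6,6j)$ if $i+j$ is even, and at $(18i,6j)$ otherwise. This is a regular honeycomb in $T$, and every wall edge $e$ is a straight path $w_0,\dots,w_6$. If $\pi(e)=1$, replace $w_3$ by its two $T$-neighbors on one side of the path, which makes the length seven. The result is a realization $K$ that is an induced triangle-free subgraph of $T$. It lies in the interior of the grid $[0,18s+18]\times[0,6s+6]$. The controller of an edge is the odd vertex that sees both its ends.

We need one more property: if $v$ has two horizontal edges in $K$, then $v-(0,2)\notin V(K)$. Indeed, the slanted paths stay in the strips $18i\le x\le18i+6$. Each has at most one horizontal edge, which avoids its ends. So $v$ lies strictly between two strips, on the straight part of a horizontal path. Between two strips these paths are twelve rows apart, and each deviates by at most one row.

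\textbf{The case $p>1/3$.} Color exactly $V(K)$ red. Out-degree three gives tolerance one, so the instance encodes $K$.

\textbf{The case $p\le1/3$.} Now a vertex with an out-neighbor is under illusion exactly when it sees only red vertices. Color $V(K)$ red and make two changes.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For each diagonal edge of $K$, reverse the horizontal arc from its controller to the third vertex of the triangle.
\item For each horizontal edge of $K$, make the vertex below its controller a pad. Direct both horizontal edges at this pad away from it.
\end{enumerate}
The grid stays downward, and no arc into $K$ changes. Every controller now sees only red vertices, and every pad is seen only by its own controller.

Any other odd vertex $c$ sees at most one red vertex. To be under illusion, it must have a vertex of $K$ below it and must have lost both horizontal arcs. Since $c$ is not a controller, both its horizontal neighbors are then pads. So the vertex above $c$ has two horizontal edges in $K$, contrary to the property above. Hence the instance encodes $K$.
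\end{proof}

\subsection{Grids of Out-Degree Two}

By Observation~\ref{obs:count}, a grid of out-degree at most two has at most $m+n$ vertices of in-degree three or more. So the branchings of $K$ must be paid for with perimeter.

\begin{proposition}\label{prop:third}
$(2,3)$-grids are $1/3$-hard for $0<p\le1/2$.
\end{proposition}
\begin{proof}
We use the rows $0,\dots,M$, where $M=4s+4$. Start with horizontal arcs from odd to even vertices and vertical arcs from even to odd vertices. All in-degrees and out-degrees are at most two. Let $F$ be the undirected graph of the edges that currently point from an odd to an even vertex. Initially $F$ is the union of the rows.

\textbf{Blocks.} The \emph{stair} from an even vertex $(c,y)$ with $y<M$ is the directed path
\[
(c,y),\ (c,y+1),\ (c+1,y+1),\ (c+1,y+2),\ \dots,\ (c+M-y,M).
\]
The stairs that start in column $c$ are vertex-disjoint. A \emph{right block} at column $c$ reverses all of them. A \emph{left block} is the mirror image in column $c$. Reversal changes degrees only at the ends of a stair. The first vertex gets in-degree three, and the last gets out-degree two. So disjoint blocks away from the first and last columns give a $(2,3)$-grid.

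Reversal puts the vertical edges of a stair into $F$ and removes its horizontal edges. Follow row $y$ in $F$ from left to right through a right block. The route steps down once at each stair that starts below row $y$. It therefore leaves in row $\lfloor y/2\rfloor$ if $c$ is even, and in row $\lceil y/2\rceil$ if $c$ is odd. Two routes with the same exit row merge at the first vertex of a stair, and other routes are disjoint. Symmetrically, a left block at an even column splits row $r<M/2$ into the rows $2r$ and $2r+1$.

\textbf{The grid.} A \emph{period} consists of two left blocks followed by two right blocks. The first three are at even columns and the last is at an odd column. Take $2s+1$ periods. Leave a distance of $2M+4$ or $2M+5$ between consecutive block columns, and the same margin at both ends. Then $N=O(s^3)$.

For $i\in[s]$ and $\ell\in[2s]$, consider the route that lies in row $i$ between periods $\ell$ and $\ell+1$. It starts at a merging vertex $\alpha(i,\ell)$ and ends at a splitting vertex $\beta(i,\ell)$. From $\beta(i,\ell)$ it continues in the rows $2i$ and $2i+1$. Each of these splits in the second block, and the two branches rejoin in the third. The lower branch is straight, and the upper branch is two edges longer. Finally, the fourth block takes row $2i$ to row $i$, and row $2i+1$ to row $i+1$. So $\beta(i,\ell)$ is joined to each of $\alpha(i,\ell+1)$ and $\alpha(i+1,\ell+1)$ by two paths whose lengths differ by two.

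\textbf{Embedding of $K$.} Let $u=(i,j)$ be a vertex of $W$, and let $\ell=i+j$. Represent $u$ by $\alpha(i,\ell)$ if it has two neighbors of coordinate sum $\ell-1$, and by $\beta(i,\ell)$ otherwise. For each edge $e$ of $W$, join the representatives of its ends along the routes above. Choose the branch that makes half the length congruent to $\pi(e)$ modulo $2$. As $W$ has maximum degree three, at most one path uses the route from $\alpha(i,\ell)$ to $\beta(i,\ell)$. So the paths are internally disjoint. Color their even vertices red, and take their odd vertices as controllers. This defines a realization $K$.

Every vertex that sees a red vertex has out-degree two and tolerance one. Suppose that an odd vertex off the paths sees two red vertices. A red vertex of degree two in $F$ has both its edges on a path, so both of them have degree three in $F$. They are then first vertices of stairs, but no two of those have a common neighbor in $F$. Hence the instance encodes $K$.
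\end{proof}

\subsection{Acyclic Grids of Out-Degree Two}

\begin{proposition}\label{prop:quarter}
Acyclic $(2,4)$-grids are $1/4$-hard for $0<p\le1/2$.
\end{proposition}
\begin{proof}
\textbf{Ordering the edges.} The \emph{level} of an edge of $W$ is the smaller coordinate sum of its ends. Sort the edges by level. Within a level, sort by the first coordinate of the midpoint, increasing on even levels and decreasing on odd levels. Call the resulting list $e_1,\dots,e_q$. Here $q\le2s^2$.

Group the edges by their even end. The edges at vertices of coordinate sum $\ell$ form the levels $\ell-1$ and $\ell$, and these two levels visit those vertices in opposite orders. So no two groups interleave in a pattern $u,u',u,u'$. Consequently, some group is consecutive in the list, and this stays true after deleting any groups, as long as one remains. The same holds when the edges are grouped by their odd end.

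\textbf{The core.} Let $w=10q$, and direct all edges of $[0,w]^2$ left or down. For $i\in[q]$, color the vertices with $x+y=2w-6i$ red. Throughout, $K$ is the graph in which two red vertices are adjacent if they have a common in-neighbor. At this point $K$ consists of $q$ paths. The $i$th path, the \emph{strand} of $e_i$, runs from $(w-6i,w)$ to $(w,w-6i)$.

\textbf{Two operations.} We enlarge the grid at the top. The red vertices of the current top row $h$ are called \emph{tips}, and we identify each tip with its column.

$\mathrm{Row}(\nu)$ adds one row. Its vertical arcs point down and its horizontal arcs point toward column $\nu$. For $x\ne\nu$, the new vertex $(x,h+1)$ sees $(x,h)$ and the \emph{successor} $(x\pm1,h+1)$ of $(x,h)$, which is one step closer to column $\nu$. We color the successors of the tips red. The operation is used in two ways.
\begin{itemize}[noitemsep]
\item $\mathrm{Row}(0)$ moves all tips one step left. In doing so we may \emph{retire} a tip by leaving its successor blue.
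\item If $x<x'$ are consecutive tips, $\mathrm{Row}(x+1)$ moves them one step toward each other. Repeating this with their new positions \emph{merges} them in column $(x+x')/2$. No other tips meet.
\end{itemize}

$\mathrm{Jump}(x)$ applies to a tip $x$ at distance at least four from all other tips. It performs $\mathrm{Row}(x)$ twice, except that the edge between $(x,h+1)$ and $(x,h+2)$ points up and $(x,h+2)$ is colored red. This adds the vertical edge $(x,h)(x,h+2)$ to $K$. Every other tip moves two steps toward $x$, and no tips meet.

\textbf{The construction.}
\begin{enumerate}[label=Step \arabic*,leftmargin=16mm]
\item For each $e_i$ with $\pi(e_i)=1$, apply Jump at the tip of its strand. The gap between two consecutive tips starts at six, and it shrinks by two only when one of them jumps. So each Jump is applicable.
\item While tips remain, choose an even vertex $u$ of $W$ whose one, two or three tips are consecutive. Merge them two at a time. The \emph{representative} of $u$ is the vertex of the first merge, or the tip itself if there is only one. Apply $\mathrm{Row}(0)$ beforehand if needed, so that the representative lies in an even column. Then retire the remaining tip of $u$.
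\item Repeat Step 2 at the right side of the grid, for the odd vertices of $W$, with rows and columns exchanged.
\end{enumerate}

\textbf{Properties of the grid.} In Steps 1 and 2, the column of the leftmost tip starts at $4q$ and decreases only under $\mathrm{Row}(0)$, which is used at most $2q$ times. The column of the rightmost tip never increases. So no tip reaches column $0$ or column $w$. In particular, Step 3 starts with exactly the $q$ right ends of the strands as its tips, and the same bounds apply to it. Each merging row brings the two extreme tips closer by two, and no operation moves them apart. Hence we add $O(q)$ rows and columns, and $N=O(s^4)$.

No operation creates an arc from an old vertex to a new one, or a directed cycle among new vertices. So the grid is acyclic, and all out-degrees are at most two. A vertex of out-degree one sees an odd vertex or a vertex with a zero coordinate, and all of those are blue. Therefore the instance encodes $K$.

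By construction, $K$ is a subdivision of $W$. Both coordinates of every representative are even. Every edge of $K$ changes the parity of the column, except for the vertical edges made by Jump. So the path for $e_i$ has odd length exactly when $\pi(e_i)=1$, and $K$ is a realization.
\end{proof}

\subsection{Directed Graphs of Bounded Degree}

The next result follows by changing the number of blue leaves in the reduction of \cite[Theorem~3]{JR}.

\begin{proposition}\label{prop:deg}
Let $\Delta\ge3$. On directed graphs of maximum degree at most $\Delta$, \pD{} is NP-complete for $0<p\le1-1/\Delta$, even on planar bipartite acyclic graphs. It is polynomial for larger $p$.
\end{proposition}
\begin{proof}
For larger $p$ all tolerances are zero, and Reduction Rule~\ref{rr} solves the instance. Otherwise let $d=\lceil1/(1-p)\rceil$. Then $2\le d\le\Delta$ and $1\le(1-p)d<2$. Take a realization $K$ from Lemma~\ref{lem:wall}, and color its vertices red. Replace each edge by a blue controller that sees its two ends and $d-2$ private blue leaves. Each controller has tolerance one, so the instance encodes $K$.
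\end{proof}

\section{Polynomial Time Solvable Topologies}

We begin with two cases that need no grid structure.

\begin{proposition}\label{prop:easy}
\pD{} is polynomial on directed graphs of in-degree at most two. If $p>1-1/a$, it is also polynomial on directed graphs of out-degree at most $a$.
\end{proposition}
\begin{proof}
In the second case all tolerances are zero. In the first case, regard each red vertex with two in-neighbors as an edge between them. Regard a red vertex with one in-neighbor as an edge from it to a new vertex of tolerance one. The vertices left red should form a largest edge set of this multigraph with degree at most $\theta(v)$ at every $v$. This is a maximum simple $b$-matching problem, which is polynomial \cite{Sch}.
\end{proof}

The two remaining cases use that every sink of a grid with in-degree at most three lies on the boundary.

\begin{proposition}\label{prop:43}
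For $p>2/3$, \pD{} is polynomial on acyclic $(4,3)$-grids.
\end{proposition}
\begin{proof}
All tolerances are at most one, and only vertices of out-degree four can have tolerance one. So after Reduction Rule~\ref{rr}, every in-neighbor of an active vertex is a source. Let $J$ be the plane graph formed by the arcs that enter active vertices.

Follow a directed path from an active vertex $v$ to a sink, and hence to the boundary. No vertex on this path is a source. Therefore no vertex after $v$ is active, and the path meets $J$ only in $v$. Thus every active vertex lies on the outer face of $J$. The other vertices of $J$ are pairwise nonadjacent. So $J$ is $2$-outerplanar and has treewidth at most five \cite{Bod}.

In a tree decomposition of $J$, replace every source by its at most four active out-neighbors. This gives a tree decomposition of $H$ with bags of size at most $24$. Observation~\ref{obs:conflict} completes the proof.
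\end{proof}

For acyclic $(2,3)$-grids, we show that the conflict graph is almost bipartite away from the boundary.

\begin{lemma}\label{lem:saddles}
An acyclic $(2,3)$-grid has at most three saddles that are not on its boundary.
\end{lemma}
\begin{proof}
We may assume $m,n\ge2$. Suppose there are $n_0$ sinks, $n_1$ vertices of out-degree one and $\sigma$ saddles. Observation~\ref{obs:count} gives $2n_0+n_1=m+n$.

By acyclicity, every unit square has a corner at which both its edges point outward. That corner is a bend, and a bend serves only one square. So there are at least $(m-1)(n-1)$ bends, and $n_0+n_1+\sigma\le m+n-1$. Hence $\sigma\le n_0-1$.

The boundary cycle, taken by itself, has equally many sources and sinks. It has at least $n_0$ sinks. Each of its sources is a corner of the grid or a saddle. So at least $n_0-4$ saddles lie on the boundary.
\end{proof}

\begin{lemma}\label{lem:disc}
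Let $H$ be drawn without crossings in a closed disc, with boundary vertices $t_1,\dots,t_r$ in cyclic order, and put $t_{r+1}=t_1$. Suppose we are given a set $E_0$ of edges of the form $t_it_{i+1}$ such that $H-E_0$ is bipartite. Then $\tau(H)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $A$ and $A'$ be the sides of $H-E_0$. Call the vertices off the boundary \emph{inner}.

\emph{A matching.} Suppose no matching covers the inner vertices of $A$. Alternating paths then give a nonempty set $I$ of them whose neighborhood $N(I)$ can be matched into $I$. Every cover contains at least $|N(I)|$ vertices of $I\cup N(I)$. So we may put $N(I)$ in the cover and delete $I\cup N(I)$; this is the crown rule \cite{CFK}. Apply it exhaustively to both sides. By the Mendelsohn--Dulmage theorem \cite{Sch}, the matchings for the two sides then combine into one matching $M$ of $H-E_0$ that covers all inner vertices. If at most two boundary vertices remain, we guess which are in the cover and solve a bipartite instance. So assume $r\ge3$.

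\emph{A cut problem.} Describe a vertex set $S$ by $z\colon V(H)\to\{0,1\}$, where $z=1$ exactly on $(A\cap S)\cup(A'\setminus S)$. For an edge $uv$ of $H-E_0$ with $u\in A$, put $c(v,u)=\infty$. Put $c(u,v)=1$ if $uv\in M$, and $c(u,v)=0$ otherwise. Let $c(z)$ be the sum of $c(u,v)$ over the ordered edges of $H-E_0$ with $z(u)=1$ and $z(v)=0$.

Let $g_i(z(t_i),z(t_{i+1}))$ be $\infty$ if $t_it_{i+1}$ is an uncovered edge of $E_0$. Otherwise let it be $1$ if $t_i$ is in $S$ and is not matched by $M$, and $0$ in the remaining cases. Then
\begin{equation}\label{eq:cost}
c(z)+\sum_{i=1}^r g_i\bigl(z(t_i),z(t_{i+1})\bigr)
\end{equation}
equals $|S|-|M|$ if $S$ is a vertex cover, and $\infty$ otherwise.

Draw the edges of $H-E_0$ in the interior of the disc. Add the boundary cycle $t_1\cdots t_r$, and further noncrossing edges until the graph is connected. The added edges cost zero in both directions. Form the dual graph, with a node for each inner face and a separate node $o_i$ outside each boundary edge $t_it_{i+1}$. Crossing $uv$ with $u$ on the left has length $c(u,v)$.

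Fix $z$ on the boundary. If $z(t_i)\ne z(t_{i+1})$, call $o_i$ an \emph{entry} when the step from $o_i$ into the disc has the value $1$ on its left, and an \emph{exit} otherwise.

\begin{claim}
The minimum of $c(z)$ over the values at inner vertices equals the minimum, over noncrossing pairings of entries with exits, of the total dual distance from each entry to its exit.
\end{claim}
\begin{proof}
Given $z$, take the dual arcs with $1$ on the left and $0$ on the right. Around each inner face they alternately enter and leave. Join each entering arc to the next leaving arc. This splits the arcs into closed walks and noncrossing walks from entries to exits, of total length $c(z)$.

Conversely, take shortest paths for a pairing. Their sum is a flow that is conserved at every inner face. Hence there is an integer function $\zeta$ on the vertices such that $\zeta(u)-\zeta(v)$ is the net number of crossings of $uv$ with $u$ on the left. Normalize it by $\zeta(t_1)=z(t_1)$. The boundary is crossed exactly once at each entry and exit, and nowhere else, so $\zeta=z$ on the boundary. Set $z(v)=1$ exactly where $\zeta(v)\ge1$. Every edge with $z(u)=1$ and $z(v)=0$ is crossed by some path with $u$ on the left. So $c(z)$ is at most the total length of the paths.
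\end{proof}

\emph{Dynamic program.} For $i\le j$ and $x\in\{0,1\}$, consider boundary values with $z(t_i)=z(t_j)=x$, together with a noncrossing pairing of the entries and exits among $o_i,\dots,o_{j-1}$. Let $C[i,j,x]$ be the least sum of $g_i,\dots,g_{j-1}$ and the distances of the pairs. Write $\bar x=1-x$. Then $C[i,i,x]=0$. For $i<j$, either $z(t_{i+1})=x$, or $o_i$ is paired with some $o_l$. Thus
\[
C[i,j,x]=\min\begin{cases}
g_i(x,x)+C[i+1,j,x],\\[2pt]
\displaystyle\min_{i<l<j}\ g_i(x,\bar x)+g_l(\bar x,x)+d_x(i,l)+C[i+1,l,\bar x]+C[l+1,j,x].
\end{cases}
\]
Here $d_x(i,l)$ is the distance from the entry to the exit among $o_i,o_l$; the value $x$ determines which is which. By the claim, the minimum of \eqref{eq:cost} is $\min_x C[1,r+1,x]$.
\end{proof}

\begin{proposition}\label{prop:23}
For every $p\in(0,1]$, \pD{} is polynomial on acyclic $(2,3)$-grids.
\end{proposition}
\begin{proof}
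Apply Reduction Rule~\ref{rr} and build $H$. If the grid is a path, then $H$ is a forest. Otherwise, by Lemma~\ref{lem:saddles}, at most three edges of $H$ come from saddles off the boundary. Try the at most eight ways of putting an end of each into the cover, and delete the chosen vertices.

Treat the even and the odd part of $H$ separately, each drawn in the rectangle as in Observation~\ref{obs:conflict}. Let $E_0$ consist of the edges that come from boundary saddles. These join consecutive boundary vertices of the part. Every other edge comes from a bend, and so joins an even column to an odd column. Hence Lemma~\ref{lem:disc} applies.
\end{proof}

\section{Parameterized Algorithms}

The matching upper bounds come from algorithms parameterized by the side lengths. Rotate the grid so that it has $m$ rows and $n\ge m$ columns.

\subsection{Algorithms for Arbitrary Grids and for Out-Degree Two}

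\begin{observation}\label{obs:tw}
If deleting $g\ge1$ vertices from a planar graph leaves treewidth at most two, then the graph has treewidth $O(\sqrt g)$.
\end{observation}
\begin{proof}
A planar graph of treewidth $w$ has an $\Omega(w)\times\Omega(w)$ grid minor \cite{RST}. For large $w$ this gives $\Omega(w^2)$ disjoint subgraphs with a $3\times3$ grid minor. Each has treewidth at least three, and so contains a deleted vertex.
\end{proof}

\begin{proposition}\label{prop:alg}
On oriented and undirected grids, \pD{} is solvable in time $2^{O(m)}N^{O(1)}$, and hence in time $2^{O(N^{1/2})}$. On oriented grids of out-degree at most two, it is solvable in time $2^{O(\min\{m,\sqrt n\})}N^{O(1)}$, and hence in time $2^{O(N^{1/3})}$.
\end{proposition}
\begin{proof}
Sweep the columns from left to right, storing the least cost for each final coloring of the last two columns. Check the vertices of a column when the next column is colored. This takes time $2^{O(m)}N^{O(1)}$.

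With out-degree at most two, the degree of a vertex in $H$ is at most its in-degree in $G$. A vertex of in-degree at least three contributes at least one to $\delta(V(G))=m+n$. So deleting at most $2n$ vertices leaves $H$ with maximum degree two. By Observations~\ref{obs:conflict} and~\ref{obs:tw}, the problem is solvable in time $2^{O(\sqrt n)}N^{O(1)}$. We use the faster of the two algorithms, and note that $\min\{m,\sqrt n\}^3\le mn$.
\end{proof}

\subsection{An Algorithm for Acyclic Grids of Out-Degree Two}

Acyclicity lets us replace $\sqrt n$ by the square root of the \emph{shorter} side.

\begin{lemma}\label{lem:assign}
In an acyclic grid of out-degree at most two with $m$ rows, all but at most $3m$ of the vertices of out-degree two can be assigned pairwise distinct out-neighbors.
\end{lemma}
\begin{proof}
First let $C$ be a connected closed set, and let its bounding rectangle $Q$ have $h$ rows and $w$ columns. All terms of $\delta$ are nonnegative, so $\delta(C)\le\delta(Q)\le h+w$. On the other hand, $C$ has at least $h$ horizontal and $w$ vertical segments. By Observation~\ref{obs:count}, $C$ has exactly one horizontal segment in each row that it meets.

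\emph{Counting merges.} Insert the vertices one at a time, each after its out-neighbors. When a vertex is inserted, its neighbors that are already present are exactly its out-neighbors. Every connected component of the present vertices is closed. So a horizontal saddle, which joins two segments of one row, always joins two different components.

Let $\Phi$ be the number of horizontal segments minus the number of components. Equivalently, $\Phi=\sum_C(h(C)-1)$, where the component $C$ meets $h(C)$ rows. Inserting a vertex with $j$ horizontal out-neighbors changes the number of horizontal segments by $1-j$. The change in the number of components is at most $1-j$. Thus $\Phi$ never decreases, and it goes from $0$ to $m-1$.

Each vertical saddle increases $\Phi$, so there are fewer than $m$ of them. Call a component \emph{tall} if it meets at least two rows. The number of tall components grows only when one is formed without using an earlier tall component, and this increases $\Phi$. So fewer than $m$ horizontal saddles join two tall components.

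\emph{Counting changes of direction.} Label each bend $\mathsf L$ or $\mathsf R$ according to whether its horizontal arc points left or right. Read the labels of each horizontal segment from left to right as a word. Inserting a bend appends $\mathsf L$ to a word or prepends $\mathsf R$, and neither creates a consecutive pair $\mathsf{LR}$. Such a pair can arise only when a horizontal saddle concatenates two nonempty words. A component containing a bend is tall, so this happens fewer than $m$ times. In the end, the $m$ rows contain fewer than $m$ pairs $\mathsf{LR}$ in total, and hence fewer than $2m$ pairs $\mathsf{RL}$.

\emph{The assignment.} Give each horizontal saddle the label of the nearest bend to its left in its row, or $\mathsf L$ if there is none. Assign to each bend and each horizontal saddle its neighbor in the direction of its label.

Suppose two vertices are assigned the same vertex $v$. The left one has label $\mathsf R$ and the right one has label $\mathsf L$. As $v$ has no outgoing horizontal arc, it is not a bend. So the right vertex is not a saddle, since it would have received the label $\mathsf R$. It is therefore the second bend of a pair $\mathsf{RL}$. Omitting these bends and the vertical saddles proves the lemma.
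\end{proof}

\begin{proposition}\label{prop:algacyc}
On acyclic grids of out-degree at most two, \pD{} is solvable in time $2^{O(\sqrt m)}N^{O(1)}$, and hence in time $2^{O(N^{1/4})}$.
\end{proposition}
\begin{proof}
Every edge of $H$ is the out-neighborhood of a vertex of out-degree two. Delete one end of each edge that comes from a vertex omitted in Lemma~\ref{lem:assign}. The remaining edges are assigned pairwise distinct ends. So every remaining component has at most one cycle, and has treewidth at most two. We deleted at most $3m$ vertices, so $H$ has treewidth $O(\sqrt m)$ by Observation~\ref{obs:tw}. Now apply Observation~\ref{obs:conflict} and $m\le\sqrt N$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:easy} covers $b=2$ and $p>1-1/a$. The two other polynomial entries are Propositions~\ref{prop:43} and~\ref{prop:23}. Hardness is preserved when $a$ or $b$ grows, or when directed cycles are allowed. So the lower bounds for the entries $1/2$ follow from Propositions~\ref{prop:four} and~\ref{prop:down}, those for $1/3$ from Proposition~\ref{prop:third}, and that for $1/4$ from Proposition~\ref{prop:quarter}. The upper bounds are Propositions~\ref{prop:alg} and~\ref{prop:algacyc}.
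\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undir}]
For $p\le3/4$, combine Propositions~\ref{prop:undir} and~\ref{prop:alg}. For $p>3/4$, use Proposition~\ref{prop:easy} with $a=4$.
\end{proof}

\section{Conclusion}

We classified illusion elimination on undirected grids, and on oriented grids with any degree bounds, with or without directed cycles. The classification covers every fixed rational threshold in $(0,1]$, and its running times are tight under ETH up to constant factors in the exponent. Forbidding directed cycles makes two NP-complete cases polynomial and lowers the exponent of a third from $1/3$ to $1/4$. Two questions remain. First, which exponents occur for grids of higher dimension? Second, our reductions choose the initial coloring freely. Which classes of oriented grids stay hard when all vertices are initially red?

\end{document}
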